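\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bb}{\mathbf b}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{Exact Belief Based Equilibria for Stochastic Games with Asymmetric Information: Signaling under Continuous Public Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonzero-sum stochastic games are studied in which the state, the private information and the actions are finitely valued, while public observations may be continuous. Nayyar, Gupta, Langbort and Ba\c{s}ar showed that a finite game of this kind has an equilibrium that is Markov in the common belief, provided that this belief does not depend on the strategies. That hypothesis is replaced here by two weaker ones: a controller's own strategy does not affect its own posterior, and the law of the next common belief varies continuously, in total variation, with the inference drawn from play. These conditions allow signaling. They hold, for instance, with independent private states, public actions, positive transition probabilities and nondegenerate Gaussian public sensors, however noisy. Under them, backward induction always produces an exact common information based Markov perfect equilibrium. If the laws of the belief also have a common dominating measure, the discounted infinite horizon game has an exact stationary equilibrium. In it, the belief determines finitely many one-stage equilibria, and one of these is selected by the latest public observation and the belief that preceded it. Examples show that neither continuity nor domination can be omitted.
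\end{abstract}

\section{Introduction}
When all players of a finite horizon stochastic game \cite{Shapley} observe the state, a Markov perfect equilibrium \cite{MT} can be built one stage at a time, starting from the last. When the players have different information, the natural substitute for the state is the belief about the hidden variables given the data that all players share. This belief usually depends on the strategies, since an action says something about the private information of the player who took it. Such \emph{signaling} ties early and late decisions together in both directions.

Nayyar, Gupta, Langbort and Ba\c{s}ar \cite{NGLB} considered finite games in which the common belief is strategy independent. They proved that a common information based Markov perfect equilibrium exists and can be found by solving one-stage Bayesian games backward in time, and they asked about existence over an infinite horizon. Strategy independence also underlies the linear-Gaussian theory in \cite{GNLB} and the approximation results in \cite{LZ,SM}. Backward recursions for games with signaling were developed in \cite{OTT,VSA,OTT2}, and an infinite horizon fixed point equation in \cite{SA}. These give an equilibrium whenever they can be solved. Tang et al.\ \cite{Tang} showed that belief based equilibria may fail to exist in finite games, which refuted a conjecture in \cite{OTT}; see also \cite{TST}.

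Must signaling be excluded if existence is to be guaranteed for all costs? We show that it need not be. The obstacle is that equilibrium costs jump as the belief varies. Under signaling, a player's incentives inherit these jumps as functions of the strategies that the others attribute to it, and the one-stage problem may have no fixed point. Strategy independence avoids this by keeping the next belief fixed. It is enough, however, for public noise to spread the next belief in the directions in which strategies can move it. The jumps are then averaged out.

We express this as continuity of the law of the next belief in total variation. We also require that a player's own strategy does not affect its own posterior, as is the case under perfect recall. Both conditions follow from the assumptions of \cite{NGLB}. States, private information and actions are finitely valued throughout. Our results are the following.
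\begin{enumerate}
\item Over a finite horizon, an exact common information based Markov perfect equilibrium exists. Each step of the backward induction is solvable, whatever measurable choices were made at later times (Theorem~\ref{thm:finite}). This contains the existence theorem of \cite{NGLB}.
\item Over an infinite horizon with discounting, an exact stationary equilibrium exists if the laws of the belief have a common dominating measure (Theorem~\ref{thm:infinite}). Besides the current belief, it uses the latest public observation and the belief just before that observation, but only to choose among finitely many one-stage equilibria.
\item Without domination, even a finite game with three hidden states and strategy independent beliefs may have no Markov perfect equilibrium that is Borel measurable in the belief (Theorem~\ref{thm:counter}).
\end{enumerate}
The new cases include games with independent private states and games with any finite sharing delay, after arbitrarily small perturbations described in Section~\ref{sec:examples}. The gain over strategy independence does require public observations with infinitely many values.

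Our infinite horizon argument is closest to those of Nowak and Raghavan \cite{NR}, Duggan \cite{Duggan}, and He and Sun \cite{HS} for games with an observed state. From them we take the plan of convexifying the one-stage payoffs, finding a weak$^*$ fixed point, and removing the convexification by means of noise. Their theorems do not apply directly under signaling. The belief is updated with the conjectured strategies and not with those actually used, so it is not the state of an ordinary stochastic game. For finite games with strategy independent beliefs and a fixed prior, only countably many beliefs occur. That special case of Theorem~\ref{thm:infinite} also follows from \cite{Federgruen} (see \cite{RZ} for symmetric information), and we do not claim it as new. Theorem~\ref{thm:counter} combines the parity argument of Levy's first example \cite{Levy} with Turakainen's embedding of linear maps in stochastic matrices \cite{Tur}.

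\subsection{Notation}
Capital letters stand for random variables and small letters for their values. The probability vectors on a finite set $\cS$ form the set $\Delta(\cS)$, and they are written as rows. For a nonnegative vector $\alpha\neq0$, $[\alpha]$ is $\alpha$ divided by the sum of its entries, and $[0]=0$. We write $\supp$ for support and $\co$ for convex hull. The superscript $-i$ refers to all controllers except $i$.

\subsection{Organization}
Section~\ref{sec:model} gives the model and the assumptions, and Section~\ref{sec:examples} lists games that satisfy them. Section~\ref{sec:main} treats the finite horizon and Section~\ref{sec:infinite} the infinite horizon. Section~\ref{sec:discussion} shows what fails without continuity or domination, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{The Basic Game}\label{sec:model}
\subsection{The Dynamic System}
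There are $n$ controllers. At time $t$, the system state is $X_t$ and the private information of controller $i$ is $P^i_t$. The vector $S_t=(X_t,P^1_t,\dots,P^n_t)$ lies in a finite set $\cS$, and $p^i\in\cP^i$ denotes the corresponding component of $s\in\cS$. Controller $i$ chooses $U^i_t$ from a finite set $\mathcal U^i$.

A transition has two phases. First, a finitely valued intermediate state $M_{t+1}\in\cM$ and a finitely valued public signal $Z_{t+1}$ are drawn. Given the past, their probabilities are
\[ K_t(m,z\mid S_t,U_t). \]
Next, $S_{t+1}$ and a public observation $Y_{t+1}$ are drawn. Given all earlier variables, their law is
\[ q_t(s,y\mid M_{t+1})\,\lambda(dy). \]
Here $\lambda$ is a probability measure on a standard Borel space $\cY$, and $q_t$ is Borel.

\subsection{Information, Strategies and Costs}
Let $\mathbf G(k,\pi)$ be the game that begins at time $k$ with $S_k$ distributed as $\pi$. Its common information at time $t$ is $C_t=(Z_{k+1:t},Y_{k+1:t})$. A strategy of controller $i$ is a sequence of Borel maps $g^i_t$ from $(P^i_t,C_t)$ to $\Delta(\mathcal U^i)$. Randomizations are independent across controllers and times. Controller $i$ minimizes
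\[ \E\Big[\sum_{t=k}^T\beta^{t-k}c^i_t(S_t,U_t)\Big]. \]
A profile is a Nash equilibrium if each strategy is optimal against the others.

We allow two cases. In the first, $T<\infty$ and $0<\beta\le1$; the kernel $K_T$ is then arbitrary. In the second, $T=\infty$, $0<\beta<1$, and $K_t,q_t,c^i_t$ do not depend on $t$.

\subsection{Prescriptions and Common Beliefs}
As in \cite{NGLB}, a \emph{prescription} for controller $i$ is a map $\gamma^i:\cP^i\to\Delta(\mathcal U^i)$. A profile $\gamma$ of prescriptions is \emph{fully mixed} if all its entries are positive. Put $\gamma(u|s)=\prod_i\gamma^i(u^i|p^i)$ and define the matrices
\[ K_t^{\gamma,z}(s,m)=\sum_u\gamma(u|s)K_t(m,z|s,u),\qquad Q_t^y(m,s)=q_t(s,y|m). \]
If the belief on $S_t$ is $\pi$, Bayes' rule gives the belief $b=[\pi K_t^{\gamma,z}]$ on $M_{t+1}$ after $z$, and then the belief $[bQ_t^y]$ on $S_{t+1}$ after $y$. Only the first step involves the prescriptions.

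Signals of probability zero are handled by taking limits, following \cite{KW}. Let $\cA_t(\pi)$ be the closure of the set of pairs $(\gamma,\bb)$ in which $\gamma$ is fully mixed and $\bb=(b_z)_z$ is given by $b_z=[\pi K_t^{\gamma,z}]$. This set is compact. Each of its elements satisfies $b_z=[\pi K_t^{\gamma,z}]$ whenever $\pi K_t^{\gamma,z}\ne0$. The compact set
\[ \cD_t(\pi,z)=\{b_z:(\gamma,\bb)\in\cA_t(\pi)\} \]
consists of the inferences that could be drawn from $z$. Let $\cM_t(\pi,z)$ be the support of $\pi K_t^{\gamma,z}$, which is the same for all fully mixed $\gamma$. Finally, let $\nu_t(\cdot|m,b)$ be the law of
\[ \big(S,[bQ_t^{Y}]\big)\quad\text{when $(S,Y)$ has law } q_t(s,y|m)\lambda(dy). \]
This is the law of the next state and the next belief when the intermediate state is $m$ and the common belief about it is $b$.

We fix nonempty Borel sets $\cR_t\subset\Delta(\cS)$ of beliefs for which the game is to be solved. If $T=\infty$, they all equal one set $\cR$. A pair $(m,b)$ is \emph{admissible} at time $t<T$ if $m\in\cM_t(\pi,z)$ and $b\in\cD_t(\pi,z)$ for some $\pi\in\cR_t$ and some $z$. The sets must be closed under updating, in the sense that
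\begin{equation}\label{eq:closed}
\nu_t(\cS\times\cR_{t+1}\mid m,b)=1\quad\text{for all admissible }(m,b).
\end{equation}

\subsection{Assumptions on the Beliefs}
Given $\pi\in\cR_k$, a common history $(z_{k+1:t},y_{k+1:t})$ and prescription profiles $\gamma_{k:t-1}$, define
\begin{equation}\label{eq:alpha}
\alpha_t(\gamma_{k:t-1})=\pi K_k^{\gamma_k,z_{k+1}}Q_k^{y_{k+1}}\cdots K_{t-1}^{\gamma_{t-1},z_t}Q_{t-1}^{y_t}.
\end{equation}
This vector is the joint density of $(S_t,C_t)$ at that history under any strategies that use $\gamma_{k:t-1}$ along it.

\begin{assumption}[No Self-Signaling]\label{as:own}
In \eqref{eq:alpha}, let $\gamma_{k:t-1}$ be fully mixed, and let $\tilde\gamma_{k:t-1}$ differ from it only in the prescriptions of controller $i$. Then there is a function $r\ge0$ on $\cP^i$ such that
\[ \alpha_t(\tilde\gamma_{k:t-1})(s)=r(p^i)\,\alpha_t(\gamma_{k:t-1})(s)\quad\text{for all }s. \]
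\end{assumption}

Thus a controller cannot change its own posterior by changing its own strategy. It may change the posteriors of the others.

\begin{assumption}[Continuity of Beliefs]\label{as:cont}
For all $t<T$, $\pi\in\cR_t$, $z$ and $m\in\cM_t(\pi,z)$, the map $b\mapsto\nu_t(\cdot|m,b)$ is continuous in total variation on $\cD_t(\pi,z)$.
\end{assumption}

The last assumption is used only when $T=\infty$.

\begin{assumption}[Domination]\label{as:dom}
There is a probability measure $\mu$ on $\cR$ such that, for every admissible $(m,b)$, the belief marginal of $\nu(\cdot|m,b)$ is absolutely continuous with respect to $\mu$.
\end{assumption}

None of the assumptions involves the costs.

\section{Games Satisfying Assumptions \ref{as:own}--\ref{as:dom}}\label{sec:examples}
In the lemmas below, ``the assumptions hold'' means that \eqref{eq:closed} and Assumptions~\ref{as:own} and~\ref{as:cont} hold, and that Assumption~\ref{as:dom} holds if $T=\infty$. All four lemmas are proved in Appendix~\ref{app:examples}.

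\subsection{Finite Games with Strategy Independent Beliefs}
In the model of \cite{NGLB}, the law of $S_{t+1}$ and of the increment $Z_{t+1}$ of common information depends on the past only through $(S_t,U_t)$. It is therefore our model with $M_t=S_t$ and constant $Y_t$. The main hypothesis there is that all pure strategy profiles which give a common history positive probability give the same conditional law to $S_t$. Let $\cR_t$ be the set of these laws at time $t$, or at any time if $T=\infty$.

\begin{lemma}\label{lem:si}
The assumptions hold for finite games with strategy independent beliefs.
\end{lemma}

\subsection{Private Local States with Public Sensors}\label{sec:local}
Suppose, as in \cite{OTT,VSA}, that each controller observes its own local state and that actions are public. Thus $\cS=\cM=\prod_i\cP^i$ and
\begin{equation}\label{eq:local}
K_t(m,z|s,u)=\ind{z=u}\prod_iK^i_t(m^i|p^i,u).
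\end{equation}
Let $\cR_t$ be the set of product beliefs with full support. We say that a game has \emph{Gaussian sensors} if $S_t=M_t$ and $Y_t=(Y^1_t,\dots,Y^n_t)$, where
\begin{equation}\label{eq:sensor}
Y^i_t=h^i(P^i_t)+\sigma N^i_t.
\end{equation}
Here the $N^i_t$ are independent standard Gaussian vectors, and the points $h^i(p)$, $p\in\cP^i$, are affinely independent. For binary $P^i_t$, a scalar sensor suffices. The noise level $\sigma>0$ can be arbitrarily large.

\begin{lemma}\label{lem:local}
The assumptions hold for \eqref{eq:local} with Gaussian sensors if all entries of the kernels $K^i_t$ are positive.
\end{lemma}

\subsection{Private Local States with Random Restarts}\label{sec:restart}
The public noise need not reveal anything about the past. Keep \eqref{eq:local} and the same sets $\cR_t$, and fix $\delta\in(0,1)$. Let the $Y^i_t$ be independent random points in the interior of $\Delta(\cP^i)$, each with a Lebesgue density. Independently across controllers, $P^i_t$ equals $M^i_t$ with probability $1-\delta$ and is drawn from the distribution $Y^i_t$ otherwise.

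\begin{lemma}\label{lem:restart}
The assumptions hold for \eqref{eq:local} with random restarts, for arbitrary kernels $K^i_t$.
\end{lemma}

\subsection{Delayed Sharing and Other Games with Recall}\label{sec:recall}
Consider a finite game with prior $\pi_1$ and transition probabilities $K^0_t(s',z|s,a)$, where $a$ is the action profile. We say that it has \emph{recall} if there are maps $\rho^i_t$ such that
\begin{equation}\label{eq:recall}
K^0_t(s',z|s,a)>0\quad\Longrightarrow\quad(p^i,a^i)=\rho^i_t(p'^i,z)\ \text{ for all }i.
\end{equation}
An example is a controlled system whose controllers share their observations and actions after a delay of $d\ge1$ steps. There, each item that leaves a controller's private information enters $z$. For $d\ge2$, beliefs in such games are in general strategy dependent.

We add Gaussian sensors and \emph{execution errors}: a choice $u^i$ is executed as $a^i$ with probability $\tau^i(a^i|u^i)>0$. Thus
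\[ K_t(m,z|s,u)=\sum_aK^0_t(m,z|s,a)\prod_i\tau^i(a^i|u^i). \]
The probability of an error can be arbitrarily small.

\begin{lemma}\label{lem:recall}
For a game with recall, execution errors and Gaussian sensors, the assumptions hold for suitable sets $\cR_t$ with $\pi_1\in\cR_1$.
\end{lemma}

\section{Main Results}\label{sec:main}
We first define the equilibria that we seek. We then reduce the equilibrium property to one-stage conditions and show that these can always be met.

\subsection{Belief Based Rules}
A \emph{rule} $\psi$ is a sequence of Borel maps $\psi_t(\pi,b,y)\in\cA_t(\pi)$ defined on $\cR_t\times\Delta(\cM)\times\cY$. From a starting point $(\Pi_k,B_k,Y_k)=(\pi,b,y)$, it generates strategies in $\mathbf G(k,\pi)$ as follows. If $\psi_t(\Pi_t,B_t,Y_t)=(\gamma,\bb)$, controller $i$ plays $\gamma^i(\cdot|P^i_t)$, and the beliefs are updated by
\begin{equation}\label{eq:update}
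B_{t+1}=b_{Z_{t+1}},\qquad \Pi_{t+1}=[B_{t+1}Q_t^{Y_{t+1}}].
\end{equation}
Should $\Pi_{t+1}$ fall outside $\cR_{t+1}$, all controllers play uniformly from then on. Every controller can compute \eqref{eq:update} from the common information. If nobody deviates, $\Pi_t$ is the conditional law of $S_t$ given $C_t$.

\begin{definition}
A rule is a \emph{perfect equilibrium} if, for every $k$ and every starting point $(\pi,b,y)$, the strategies it generates form a Nash equilibrium of $\mathbf G(k,\pi)$. It is a \emph{common information based Markov perfect equilibrium} if, in addition, each $\psi_t$ depends only on $\pi$. It is \emph{stationary} if $\psi_t$ does not depend on $t$.
\end{definition}

After a deviation, $\Pi_t$ need not be the true conditional law. The next lemma shows that it still gives the deviator its correct posterior.

\begin{lemma}\label{lem:belief}
Let Assumptions~\ref{as:own} and~\ref{as:cont} hold. Suppose that all controllers except $i$ follow a rule, and that controller $i$ uses any strategy. Then, almost surely, $\Pi_t\in\cR_t$ and
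\[ \mathbb P(S_t=s\mid C_t)=r(p^i)\,\Pi_t(s)\quad\text{for all }s, \]
where $r\ge0$ may depend on $C_t$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:belief}. \end{IEEEproof}

\subsection{One-Stage Games}
A \emph{continuation cost} is a bounded Borel function $W=(W^i(m,b))_{i\le n}$ on $\cM\times(\Delta(\cM)\cup\{0\})$. Given $W$, define
\begin{equation}\label{eq:v}
v^i_t(s;\pi,\gamma,\bb,W)=\ind{\pi(s)>0}\sum_u\gamma(u|s)\Big(c^i_t(s,u)+\beta\sum_{m,z}K_t(m,z|s,u)W^i(m,b_z)\Big).
\end{equation}
Let $\cE_t(\pi,W)$ be the set of pairs $e=(\gamma,\bb)\in\cA_t(\pi)$ such that, for all $i$ and all prescriptions $\tilde\gamma^i$,
\begin{equation}\label{eq:bne}
\sum_s\pi(s)\Big(v^i_t\big(s;\pi,(\tilde\gamma^i,\gamma^{-i}),\bb,W\big)-v^i_t(s;\pi,\gamma,\bb,W)\Big)\ge0.
\end{equation}
In words, $\gamma$ is a Bayesian Nash equilibrium of the one-stage game in which the inferences $\bb$ are held fixed, and $\bb$ is consistent with $\gamma$. Conditions of this type appear in \cite{OTT,VSA}.

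\begin{theorem}\label{thm:verify}
Let Assumptions~\ref{as:own} and~\ref{as:cont} hold. Let $\psi$ be a rule and let $W_t$ be uniformly bounded continuation costs, with $W_{T+1}=0$ if $T<\infty$. Suppose that
\begin{enumerate}
\item $\psi_t(\pi,b,y)\in\cE_t(\pi,W_{t+1})$ for all $t$ and all $(\pi,b,y)$;
\item for $2\le t\le T$, all $i$ and all $(m,b)$ admissible at time $t-1$,
\begin{equation}\label{eq:keep}
W^i_t(m,b)=\sum_s\int v^i_t\big(s;\pi_y,\psi_t(\pi_y,b,y),W_{t+1}\big)\,q_{t-1}(s,y|m)\,\lambda(dy),
\end{equation}
where $\pi_y=[bQ_{t-1}^y]$.
\end{enumerate}
Then $\psi$ is a perfect equilibrium.
\end{theorem}
\begin{IEEEproof}
Fix a starting point at time $k$. Let controller $i$ use any strategy while the others follow $\psi$, and put
\[ H_t=v^i_t\big(S_t;\Pi_t,\psi_t(\Pi_t,B_t,Y_t),W_{t+1}\big), \]
with $H_{T+1}=0$ if $T<\infty$. A prescription can be changed at each $p^i$ separately. Hence \eqref{eq:bne} remains true when the weights $\pi(s)$ are replaced by $r(p^i)\pi(s)$ with $r\ge0$. Conditioning on $C_t$ and using Lemma~\ref{lem:belief}, we obtain
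\[ \E\big[c^i_t(S_t,U_t)+\beta W^i_{t+1}(M_{t+1},B_{t+1})\big]\ge\E[H_t], \]
with equality if controller $i$ follows $\psi$.

By the same lemma, $S_t\in\supp\Pi_t$ almost surely, so $(M_{t+1},B_{t+1})$ is almost surely admissible when $t<T$. Equation \eqref{eq:keep} then gives $\E[W^i_{t+1}(M_{t+1},B_{t+1})]=\E[H_{t+1}]$. Multiply the inequality by $\beta^{t-k}$ and sum over $t$. If $T=\infty$, the remainder vanishes because $H_t$ is uniformly bounded. The total cost is thus at least $\E[H_k]$, which does not depend on the strategy of controller $i$. Following $\psi$ attains this bound.
\end{IEEEproof}

For a bounded Borel function $V=(V^i(s,\pi))_{i\le n}$ on $\cS\times\cR_{t+1}$, extended by zero elsewhere, define the continuation cost
\[ (\cL_tV)(m,b)=\int V\,d\nu_t(\cdot|m,b). \]
Call $W$ \emph{regular} at time $t$ if $W(m,\cdot)$ is continuous on $\cD_t(\pi,z)$ whenever $\pi\in\cR_t$ and $m\in\cM_t(\pi,z)$. Under Assumption~\ref{as:cont}, $\cL_tV$ is regular even if $V$ is discontinuous.

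\begin{lemma}\label{lem:stage}
If $W$ is regular at time $t$, then $\cE_t(\pi,W)$ is nonempty and compact for every $\pi\in\cR_t$. The correspondence $\pi\mapsto\cE_t(\pi,W)$ has a Borel graph and a Borel selection.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:stage}. \end{IEEEproof}

\subsection{Backward Induction Algorithm}
Let $T<\infty$.

\noindent\underline{\textbf{Algorithm 1:}} Set $W_{T+1}=0$. For $t=T,\dots,1$:
\begin{enumerate}
\item Choose any Borel selection $\psi_t(\pi)\in\cE_t(\pi,W_{t+1})$, $\pi\in\cR_t$.
\item Set $V^i_t(s,\pi)=v^i_t(s;\pi,\psi_t(\pi),W_{t+1})$.
\item If $t>1$, set $W_t=\cL_{t-1}V_t$.
\end{enumerate}

\begin{theorem}\label{thm:finite}
Let $T<\infty$ and let Assumptions~\ref{as:own} and~\ref{as:cont} hold. For all costs, each step of Algorithm~1 can be carried out, whatever selections were made before it. The resulting rule is a common information based Markov perfect equilibrium.
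\end{theorem}
\begin{IEEEproof}
The function $W_{T+1}=0$ is regular, and so is every function $\cL_tV_{t+1}$. Lemma~\ref{lem:stage} therefore supplies the selection at each step, and each $V_t$ is bounded and Borel. Step~1 gives the first condition of Theorem~\ref{thm:verify}. Steps~2 and~3 give the second.
\end{IEEEproof}

\begin{remark}
With strategy independent beliefs, $\bb$ is determined by $\pi$, and $\pi K_t^{\gamma,z}$ is a multiple of $b_z$ for every $\gamma$. The expected continuation cost after $z$ is then $\sum_mb_z(m)W^i_{t+1}(m,b_z)$ under every profile. Algorithm~1 thus becomes Algorithm~2 of \cite{NGLB}, and Theorem~\ref{thm:finite} gives Theorem~4 of that paper.
\end{remark}

\subsection{A Two-Stage Example}\label{sec:example}
Let $T=2$ and $\beta=1$. Controller 1 knows a fixed bit $P$, which is equally likely to be $0$ or $1$. At time 1 it chooses $U\in\{0,1\}$ and pays $1/8$ if $U\neq P$. The public signal $Z$ equals $U$ with probability $3/4$ and $1-U$ otherwise. Both controllers then see $Y=2P-1+\sigma N$, where $N$ is standard Gaussian. At time 2, controller 2 guesses $P$. A wrong guess costs controller 2 one unit, and a correct guess costs controller 1 one unit. This game belongs to the class of Section~\ref{sec:recall}.

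At time 2, we let controller 2 guess $1$ exactly when the belief in $P=1$ exceeds $1/2$. The function $V^1_2$ jumps at $1/2$.

At time 1, suppose that both types choose $U=P$ with probability $x$. The log-odds of $P=1$ are $L(x)=\log\frac{1+2x}{3-2x}$ after $Z=1$ and $-L(x)$ after $Z=0$. The sensor adds $2Y/\sigma^2$ to them. Let $\Phi$ be the standard Gaussian distribution function. For either type, the cost of $U=P$ minus the cost of $U\ne P$ is
\[ D(x)=\frac12\Big(\Phi\Big(\frac1\sigma+\frac{\sigma L(x)}2\Big)-\Phi\Big(\frac1\sigma-\frac{\sigma L(x)}2\Big)\Big)-\frac18. \]
This function is continuous and increasing, and $D(1/2)<0$. If $D(1)\le0$, then $x=1$ solves the one-stage problem. Otherwise the root of $D$ in $(1/2,1)$ does. We thus have an exact Markov perfect equilibrium with signaling for every $\sigma>0$.

\section{Infinite Horizon and Existence of Stationary Equilibrium}\label{sec:infinite}
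Let $T=\infty$ and drop the time subscripts. With no terminal stage, we need a function $V$ that reproduces itself under one step of Algorithm~1. We first find such a function when averages of one-stage equilibria are allowed. Put $J=n|\cS|$.

\begin{lemma}\label{lem:fixed}
Under Assumptions~\ref{as:cont} and~\ref{as:dom}, there are a bounded Borel function $V$, Borel maps $e_0,\dots,e_J$, and Borel weights $w_0,\dots,w_J\ge0$ with sum one, such that for all $\pi\in\cR$, $i$ and $s$,
\begin{equation}\label{eq:fixed}
e_j(\pi)\in\cE(\pi,\cL V),\qquad V^i(s,\pi)=\sum_jw_j(\pi)\,v^i(s;\pi,e_j(\pi),\cL V).
\end{equation}
Moreover, $e_0(\pi)=\dots=e_J(\pi)$ whenever $\mu(\{\pi\})>0$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:fixed}. \end{IEEEproof}

A public lottery with probabilities $w_j(\pi)$ would implement these averages. The observation $Y_t$ can take its place, even though $Y_t$ may be informative. For this we use Lyapunov's convexity theorem with a parameter. The result is known \cite{Mertens}, and we include a short proof.

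\begin{lemma}\label{lem:purify}
Let $\lambda_0$ be a finite atomless measure on $\cY$. For $j=0,\dots,J$, let $f_j(b,y)\in\mathbb R^d$ and $\omega_j(b,y)\ge0$ be Borel on $\Delta(\cM)\times\cY$. Suppose that $\sum_j\omega_j=1$ and that each $f_j(b,\cdot)$ is $\lambda_0$-integrable. Then there is a Borel map $\iota(b,y)\in\{0,\dots,J\}$ such that, for every $b$,
\[ \int f_{\iota(b,y)}(b,y)\,\lambda_0(dy)=\int\sum_j\omega_j(b,y)f_j(b,y)\,\lambda_0(dy). \]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:purify}. \end{IEEEproof}

\begin{theorem}\label{thm:infinite}
Let $T=\infty$ and let Assumptions~\ref{as:own}--\ref{as:dom} hold. For all costs, there is a stationary perfect equilibrium of the form
\[ \psi(\pi,b,y)=e_{\iota(b,y)}(\pi),\qquad \iota(b,y)\in\{0,\dots,n|\cS|\}. \]
If $\cR$ is countable, there is a stationary common information based Markov perfect equilibrium.
\end{theorem}
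\begin{IEEEproof}
Take $V,e_j,w_j$ from Lemma~\ref{lem:fixed}, and put $W=\cL V$. Write $\pi_y=[bQ^y]$. If $\pi_y\in\cR$, let $\omega_j(b,y)=w_j(\pi_y)$, and let $f_j(b,y)$ have components
\[ f_j^{i,m}(b,y)=\sum_sv^i(s;\pi_y,e_j(\pi_y),W)\,q(s,y|m). \]
Otherwise let all $f_j(b,y)$ be zero and let the weights be equal. Apply Lemma~\ref{lem:purify} to the atomless part of $\lambda$ to obtain $\iota$.

Fix an admissible $(m,b)$, and let $y$ be an atom of $\lambda$. If $q(s,y|m)=0$ for all $s$, then $f^{i,m}_j(b,y)=0$ for all $j$. Otherwise $\nu(\cdot|m,b)$ gives positive mass to the belief $\pi_y$. By Assumption~\ref{as:dom}, $\pi_y$ is then an atom of $\mu$, so the $e_j(\pi_y)$ coincide. In both cases $f^{i,m}_j(b,y)$ does not depend on $j$. Therefore
\[ \int f^{i,m}_{\iota(b,y)}(b,y)\,\lambda(dy)=\int\sum_j\omega_j(b,y)f^{i,m}_j(b,y)\,\lambda(dy)=W^i(m,b), \]
where the last equality follows from \eqref{eq:fixed}. This is \eqref{eq:keep} with $W_t=W$, so Theorem~\ref{thm:verify} applies.

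If $\cR$ is countable, choose $\mu$ with positive mass at every point. Then all $e_j$ coincide, and $\psi$ depends only on $\pi$.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
\subsection{The Role of Assumption~\ref{as:cont}}
Remove the sensor from the game of Section~\ref{sec:example}. Assumption~\ref{as:own} still holds. Both values of $Z$ always have positive probability, so the next belief is a continuous function of the prescriptions. Nevertheless, there is no Markov perfect equilibrium. The mechanism is the same as in \cite{Tang}.

Let $b_z$ be the posterior probability of $P=1$ after $Z=z$, and let $g_z$ be the probability that controller 2 then guesses $1$. For either type, the cost of $U=P$ minus that of $U\neq P$ is $(g_1-g_0)/2-1/8$. The posteriors average to $1/2$, so there are two cases.
\begin{enumerate}
\item If $b_1>1/2>b_0$, then $g_1-g_0=1$. Both types choose $U\ne P$, which gives $b_1=1/4$.
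\item If $b_1\le1/2\le b_0$, then $g_1\le g_0$. Indeed, unequal posteriors determine the guesses, and equal posteriors give $g_1=g_0$ by the Markov property. Both types choose $U=P$, which gives $b_1=3/4$.
\end{enumerate}
Each case is contradictory. Total variation therefore cannot be replaced by weak convergence in Assumption~\ref{as:cont}.

If $\cY$ is finite, the next belief has finitely many possible values, each continuous in the fully mixed prescriptions. Continuity in total variation makes these values locally constant, and hence constant. So Assumption~\ref{as:cont} allows the next belief to depend on the prescriptions only when $\cY$ is infinite.

\subsection{The Role of Assumption~\ref{as:dom}}
Suppose that beliefs in a finite game are strategy independent for every prior. Over a finite horizon, Algorithm~1 then gives one Borel rule for all priors. Over an infinite horizon, Theorem~\ref{thm:infinite} gives a stationary Markov rule for each prior separately. A single Borel rule for all priors may not exist, even if it is allowed to depend on time.

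\begin{theorem}\label{thm:counter}
There is a finite discounted game with the following properties. It has two controllers, public actions, no private information, $M_t=S_t$ and constant $Y_t$. Its state consists of a public component and a hidden component with three values. If $\cR$ is the set of all beliefs that are certain of the public component, then \eqref{eq:closed} and Assumptions~\ref{as:own} and~\ref{as:cont} hold, but no rule is a perfect equilibrium.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:counter}. \end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}
The common belief can serve as a state for backward induction even when it depends on the strategies. It suffices that no controller signals to itself and that public noise makes the law of the next belief continuous in total variation. With a dominating measure, the same conditions give an exact stationary equilibrium of the discounted game.

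Two questions remain open. We do not know whether, for the games of Sections~\ref{sec:local}--\ref{sec:recall}, the stationary rule can be made a function of $\Pi_t$ alone. Our Gaussian examples also need a sensor of dimension at least $|\cP^i|-1$ for controller $i$, and they keep beliefs away from full revelation through noisy transitions or execution errors. Weaker forms of noise would require a different argument.

\appendices
\section{Proofs of Lemmas \ref{lem:si}--\ref{lem:recall}}\label{app:examples}
\emph{Lemma~\ref{lem:si}.} Let $\pi$ be the belief after a common history at time $k$, and fix the later increments in \eqref{eq:alpha}. Any sequence of pure prescriptions can be appended to strategies that reach this history. By strategy independence, the vectors $\alpha_t$ obtained from pure prescriptions are nonnegative multiples of one vector. The same is true for mixed prescriptions, because $\alpha_t$ is linear in each $\gamma^i_\ell$. This gives Assumption~\ref{as:own} with constant $r$. It also shows that $\cD_t(\pi,z)$ is a single point of $\cR_{t+1}$ whenever $\cM_t(\pi,z)\ne\emptyset$. Hence \eqref{eq:closed} and Assumption~\ref{as:cont} hold. Assumption~\ref{as:dom} holds because $\cR$ is countable.

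\emph{Gaussian sensors.} A \emph{product weight} is a function $r(s)=\prod_ir^i(p^i)$ with all $r^i>0$. The \emph{class} of a belief $b$ is the set of beliefs $[br]$, where $r$ is a product weight and multiplication is entrywise. We claim that \eqref{eq:closed} and Assumptions~\ref{as:cont} and~\ref{as:dom} hold with Gaussian sensors under the following condition:
\begin{itemize}
\item[($*$)] Each $\cR_t$ is a countable union of classes. For $\pi\in\cR_t$ with $\cM_t(\pi,z)\ne\emptyset$, the set $\cD_t(\pi,z)$ lies in a single class contained in $\cR_{t+1}$.
\end{itemize}

To see this, fix a class with support $\Sigma$. In $\mathbb R^\Sigma$ modulo constants, let $F$ be the subspace of functions $\sum_if^i(p^i)$. The logarithm maps the class homeomorphically onto a coset of $F$. By \eqref{eq:sensor},
\[ \log[bQ^y]=\log b+\ell(y),\qquad \ell(y)(s)=\sigma^{-2}\sum_i\big(\langle h^i(p^i),y^i\rangle-\tfrac12|h^i(p^i)|^2\big). \]
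Affine independence makes $\ell$ an affine map onto $F$. For each $m$, the vector $\ell(Y)$ thus has a nondegenerate Gaussian law on $F$ that does not depend on $b$. Moving $b$ within the class translates this law, and translation is continuous in total variation. The next belief stays in the class, and its law is dominated by Lebesgue measure on the coset (a point mass if $F=\{0\}$). Countably many such measures are dominated by one probability measure. This proves the claim.

\emph{Lemma~\ref{lem:local}.} The vector $\alpha_t$ is a product of $n$ factors. Factor $i$ is a function of $p^i$ and involves only the prescriptions of controller $i$. It is positive when these are fully mixed. Assumption~\ref{as:own} follows by taking the ratio of the two $i$th factors. Every element of $\cD_t(\pi,z)$ is a product belief whose $i$th marginal is a mixture of rows of $K^i_t$, so it has full support. The product beliefs with full support form one class, and ($*$) holds.

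\emph{Lemma~\ref{lem:restart}.} Assumption~\ref{as:own} follows from the same factorization, since
\[ q(s,y|m)=\prod_i\big((1-\delta)\ind{p^i=m^i}+\delta y^i(p^i)\big)>0 \]
when $\lambda$ is the law of $Y$. Each $b\in\cD_t(\pi,z)$ is a product belief, and $[bQ^y]$ is the product of the marginals $(1-\delta)b^i+\delta y^i$. This gives \eqref{eq:closed}. Use the marginals as coordinates. For each $s$, the measure $\nu_t(\{s\}\times\cdot\,|m,b)$ is the image of $q(s,y|m)\lambda(dy)$ under $y\mapsto(1-\delta)b+\delta y$. Its Lebesgue density is therefore a translate of a fixed integrable function. This gives Assumption~\ref{as:dom}, and continuity of translation in $L^1$ gives Assumption~\ref{as:cont}.

\emph{Lemma~\ref{lem:recall}.} Put $\bar K_t^z(s,s')=\sum_aK^0_t(s',z|s,a)$ and $\bar\gamma^i(a^i|p^i)=\sum_{u^i}\gamma^i(u^i|p^i)\tau^i(a^i|u^i)$. Note that $\bar\gamma^i>0$ for every prescription. For a nonnegative vector $\alpha$ and a product weight $r$, \eqref{eq:recall} gives
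\begin{equation}\label{eq:factor}
\big((\alpha r)K_t^{\gamma,z}\big)(s')=(\alpha\bar K_t^z)(s')\prod_ir^i(p^i)\bar\gamma^i(a^i|p^i),\qquad(p^i,a^i)=\rho^i_t(p'^i,z).
\end{equation}
The product on the right is a product weight in $s'$, and its $i$th factor involves only $r^i$ and $\gamma^i$. Multiplication by $Q^y$ contributes another product weight, which does not involve the prescriptions. Induction on $t$ gives Assumption~\ref{as:own}.

Let $\cR_t$ be the union of the classes of the nonzero vectors $[\pi_1\bar K_1^{z_2}\cdots\bar K_{t-1}^{z_t}]$. If $T=\infty$, take the union over $t$ as well. Let $\pi=[\alpha r]\in\cR_t$, where $\alpha$ is one of these vectors, and suppose that $\alpha\bar K^z_t\ne0$. By \eqref{eq:factor}, $[\pi K_t^{\gamma,z}]$ is continuous on the compact set of all profiles $\gamma$ and takes its values in the class of $[\alpha\bar K_t^z]$. Hence ($*$) holds.

\section{Proof of Lemma \ref{lem:belief}}\label{app:belief}
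Fix the starting point at time $k$. Along a common history, let $\pi_t$ and $\gamma_t$ be the beliefs and prescriptions generated by the rule. Let $\tilde\gamma_t$ be the prescriptions actually used, and put $\tilde\alpha_t=\alpha_t(\tilde\gamma_{k:t-1})$. Let $\Sigma_t$ be the support of $\alpha_t$ under fully mixed prescriptions. It contains $\supp\tilde\alpha_t$, so only histories with $\Sigma_t\neq\emptyset$ matter. ``Almost every'' refers to the product of counting measures and copies of $\lambda$.

\emph{Step 1: supports.} We show that, for almost every history with $\Sigma_t\ne\emptyset$, we have $\pi_\ell\in\cR_\ell$ and $\supp\pi_\ell=\Sigma_\ell$ for all $\ell\le t$. This is clear for $t=k$.

Take a history with this property at time $t$, and a signal $z$ for which $\cM'=\cM_t(\pi_t,z)$ is nonempty. After $(z,y)$, the set $\Sigma_{t+1}$ equals
\[ \Sigma(y)=\{s:q_t(s,y|m)>0\text{ for some }m\in\cM'\}. \]
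The belief $b_z$ chosen by the rule is a limit of beliefs $b^j\in\cD_t(\pi_t,z)$ with support $\cM'$. Thus $\supp[b^jQ_t^y]=\Sigma(y)$ and $\supp[b_zQ_t^y]\subset\Sigma(y)$.

The size of the support is a bounded Borel function of a belief. By Assumption~\ref{as:cont}, for each $m\in\cM'$, its expectation under $\nu_t(\cdot|m,b_z)$ is the limit of its expectations under $\nu_t(\cdot|m,b^j)$. The inclusion above is therefore almost surely an equality given $m$. By \eqref{eq:closed}, $[b_zQ_t^Y]\in\cR_{t+1}$ almost surely as well. Every $y$ with $\Sigma(y)\neq\emptyset$ has positive density under some $m\in\cM'$, so both properties hold for $\lambda$-almost every such $y$. Fubini's theorem completes the induction.

\emph{Step 2: approximation.} Fix a history with the property of Step~1. Let $\mathcal H_t$ be the closure of the set of pairs $(\gamma'_{k:t-1},[\alpha_t(\gamma'_{k:t-1})])$ with $\gamma'_{k:t-1}$ fully mixed. We show by induction that $(\gamma_{k:t-1},\pi_t)\in\mathcal H_t$. This is clear for $t=k$.

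Suppose that it holds at time $t$, and let $(z,y)$ be the next increment of the history. For a fully mixed $\gamma'$, the vector $\pi_tK_t^{\gamma',z}Q_t^y$ has support $\Sigma_{t+1}\neq\emptyset$. Hence $\pi\mapsto[\pi K_t^{\gamma',z}Q_t^y]$ is continuous at $\pi_t$, and
\[ \big(\gamma_{k:t-1},\gamma',[\pi_tK_t^{\gamma',z}Q_t^y]\big)\in\mathcal H_{t+1}. \]
By the definition of $\cA_t(\pi_t)$, we can let $(\gamma',[\pi_tK_t^{\gamma',z}])$ tend to $(\gamma_t,b_z)$. Since $b_zQ_t^y\ne0$ by Step~1, the displayed point tends to $(\gamma_{k:t},\pi_{t+1})$.

\emph{Step 3: the deviator's posterior.} Choose fully mixed sequences that converge to $\gamma_{k:t-1}$ and whose beliefs $\pi^j_t$ converge to $\pi_t$. In the $j$th sequence, replace the prescriptions of controller $i$ by $\tilde\gamma^i_{k:t-1}$, and let $\tilde\alpha^j_t$ be the resulting vector \eqref{eq:alpha}. Then $\tilde\alpha^j_t\to\tilde\alpha_t$. If $s$ and $s'$ have the same component $p^i$, Assumption~\ref{as:own} gives $\tilde\alpha^j_t(s)\pi^j_t(s')=\tilde\alpha^j_t(s')\pi^j_t(s)$. In the limit,
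\[ \tilde\alpha_t(s)\pi_t(s')=\tilde\alpha_t(s')\pi_t(s). \]
Since $\supp\tilde\alpha_t\subset\Sigma_t=\supp\pi_t$, it follows that $\tilde\alpha_t(s)=r(p^i)\pi_t(s)$ for some $r\ge0$. The conditional law of $S_t$ given $C_t$ is $[\tilde\alpha_t]$, which proves the lemma.

\section{Proof of Lemma \ref{lem:stage}}\label{app:stage}
Here and below we use two standard results.
\begin{itemize}
\item[(F1)] A Borel subset of the product of a standard Borel space and a Polish space, with compact sections in the second factor, has a Borel projection on the first factor and a Borel selection over that projection \cite[Theorem 18.18]{Kechris}.
\item[(F2)] A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself, with closed graph and nonempty convex values, has a fixed point \cite{Glicksberg}.
\end{itemize}

Fix $\pi\in\cR_t$. The only terms $W^i(m,b_z)$ that contribute to \eqref{eq:v} have $m\in\cM_t(\pi,z)$. By regularity, $v_t$ is jointly continuous in an arbitrary profile $\gamma$ and in $\bb\in\prod_z\cD_t(\pi,z)$. Hence $\cE_t(\pi,W)$ is a closed subset of the compact set $\cA_t(\pi)$.

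For small $\eta>0$, let $\mathcal G_\eta$ be the set of profiles with all entries at least $\eta$. On this set the Bayes update $\bb(\pi,\gamma)=([\pi K_t^{\gamma,z}])_z$ is continuous in $\gamma$. Let $\mathrm{BR}_\eta(\pi,\gamma,W)$ be the set of $\hat\gamma\in\mathcal G_\eta$ such that each $\hat\gamma^i$ minimizes
\[ \sum_s\pi(s)\,v^i_t\big(s;\pi,(\hat\gamma^i,\gamma^{-i}),\bb(\pi,\gamma),W\big) \]
among prescriptions with entries at least $\eta$. The objective is continuous, and it is linear in $\hat\gamma^i$. By (F2), there is a fixed point $\gamma_\eta$. Along some sequence $\eta\to0$, the pairs $(\gamma_\eta,\bb(\pi,\gamma_\eta))$ converge in $\cA_t(\pi)$. Every prescription is a limit of prescriptions with entries at least $\eta$, so the limit satisfies \eqref{eq:bne}.

The graph of $\cA_t$ is described by a first-order formula over the real field. It is therefore semialgebraic, and in particular Borel. It suffices to check \eqref{eq:bne} for the finitely many pure prescriptions $\tilde\gamma^i$, and each such inequality is a Borel condition. Thus the graph of $\cE_t(\cdot,W)$ is Borel, and (F1) gives a selection.

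\section{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}
Let $\bar v=\max_{i,s,u}|c^i(s,u)|/(1-\beta)$. Let $\mathcal V$ be the set of elements of $L^\infty(\mu;\mathbb R^J)$ whose components $V^i(s,\cdot)$ are bounded in absolute value by $\bar v$. It is convex, and it is compact and metrizable in the weak$^*$ topology. We use Borel representatives bounded everywhere by $\bar v$.

By Assumption~\ref{as:dom}, the values of $\cL V$ at admissible pairs do not depend on the representative. Only these values enter \eqref{eq:v} and \eqref{eq:bne}. Write $v(\pi,e,W)\in\mathbb R^J$ for the vector with components \eqref{eq:v}, and put
\[ N(\pi,V)=\{v(\pi,e,\cL V):e\in\cE(\pi,\cL V)\}. \]
By Lemma~\ref{lem:stage} and its proof, this is a nonempty compact subset of $[-\bar v,\bar v]^J$, and $N(\cdot,V)$ has a Borel selection. Let $\cR_a$ be the countable set of atoms of $\mu$.

\emph{Step 1: continuity.} Let $V_j\to V$ in $\mathcal V$, and fix $\pi\in\cR$, $z$ and $m\in\cM(\pi,z)$. By Assumption~\ref{as:dom}, $\cL V_j(m,\cdot)\to\cL V(m,\cdot)$ pointwise on the compact set $\cD(\pi,z)$. By Assumption~\ref{as:cont}, these functions are equicontinuous, so the convergence is uniform. Consequently,
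\begin{equation}\label{eq:conv}
v(\pi,\gamma_j,\bb_j,\cL V_j)\to v(\pi,\gamma,\bb,\cL V)
\end{equation}
whenever $\gamma_j\to\gamma$ and $\bb_j\to\bb$ in $\prod_z\cD(\pi,z)$. In particular, limits of points of $\cE(\pi,\cL V_j)$ lie in $\cE(\pi,\cL V)$. Since $\cA(\pi)$ is compact, $N(\pi,V_j)$ eventually lies in any given neighborhood of $N(\pi,V)$.

\emph{Step 2: closedness.} Suppose also that $V'_j\to V'$ in $\mathcal V$, and that $V'_j(\pi)\in\co N(\pi,V_j)$ for $\mu$-almost every $\pi\notin\cR_a$. The sequence $V'_j$ converges weakly in $L^2(\mu)$. By Mazur's lemma and passage to a subsequence, convex combinations of its successive tails converge to $V'$ almost everywhere. By Step~1, for almost every $\pi\notin\cR_a$ and every $\epsilon>0$, these combinations eventually lie within $\epsilon$ of the compact convex set $\co N(\pi,V)$. Hence $V'(\pi)\in\co N(\pi,V)$ for almost every $\pi\notin\cR_a$.

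\emph{Step 3: a fixed point.} At atoms we keep the prescriptions as variables. Use $\mathcal G_\eta$, $\bb(\pi,\gamma)$ and $\mathrm{BR}_\eta$ from Appendix~\ref{app:stage}. On the compact convex metrizable set $\mathcal V\times\mathcal G_\eta^{\cR_a}$, assign to $(V,(\gamma_\pi))$ all points $(V',(\gamma'_\pi))$ such that
\begin{align*}
&V'(\pi)\in\co N(\pi,V)&&\text{for almost every }\pi\notin\cR_a,\\
&V'(\pi)=v(\pi,\gamma_\pi,\bb(\pi,\gamma_\pi),\cL V),\quad\gamma'_\pi\in\mathrm{BR}_\eta(\pi,\gamma_\pi,\cL V)&&\text{for }\pi\in\cR_a.
\end{align*}
The values of this correspondence are nonempty and convex. Evaluation at an atom is weak$^*$ continuous, so \eqref{eq:conv} and Step~2 show that the graph is closed. By (F2), there is a fixed point $(V_\eta,(\gamma_{\eta,\pi}))$.

By a diagonal argument, choose a sequence $\eta\to0$ along which $V_\eta\to V$ and $(\gamma_{\eta,\pi},\bb(\pi,\gamma_{\eta,\pi}))\to e(\pi)$ for every $\pi\in\cR_a$. By \eqref{eq:conv},
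\[ e(\pi)\in\cE(\pi,\cL V),\qquad V(\pi)=v(\pi,e(\pi),\cL V)\qquad(\pi\in\cR_a). \]
By Step~2, $V(\pi)\in\co N(\pi,V)$ outside a Borel $\mu$-null set. On that set, redefine $V$ by a Borel selection of $N(\cdot,V)$. This does not change $\cL V$ at admissible pairs, so the inclusion now holds for all $\pi\in\cR$.

\emph{Step 4: representation.} For each $\pi$, consider the tuples $(e_0,\dots,e_J,w_0,\dots,w_J)$ that satisfy \eqref{eq:fixed}. They form a compact set, which is nonempty by Carath\'eodory's theorem. The graph of these sets is Borel by Lemma~\ref{lem:stage}, so (F1) gives a Borel selection. On the countable set $\cR_a$, replace every $e_j(\pi)$ by $e(\pi)$.

\section{Proof of Lemma \ref{lem:purify}}\label{app:purify}
We use the extreme point argument of \cite{Lind}, and may assume that $\lambda_0\ne0$. Let $\mathcal W$ be the set of $\Delta(\{0,\dots,J\})$-valued elements of $L^\infty(\lambda_0)$, with its compact metrizable weak$^*$ topology. Let $\mathcal W_0(b)$ consist of the $w\in\mathcal W$ with
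\[ \int\sum_j\big(w_j(y)-\omega_j(b,y)\big)f_j(b,y)\,\lambda_0(dy)=0. \]
This set is nonempty, compact and convex. The integral is Borel in $b$ and continuous in $w$, so $\mathcal W_0$ has a Borel graph.

Take continuous linear functionals $\ell_1,\ell_2,\dots$ that separate the points of $\mathcal W$. Let $\mathcal W_k(b)$ be the set of maximizers of $\ell_k$ on $\mathcal W_{k-1}(b)$. By the projection statement in (F1), the maximum is Borel in $b$, so each $\mathcal W_k$ has a Borel graph. The intersection of the sets $\mathcal W_k(b)$ is a single point $w^*(b)$, which is an extreme point of $\mathcal W_0(b)$. The map $w^*$ has a Borel graph and is therefore Borel.

The function $w^*(b)$ takes its values at vertices of the simplex almost everywhere. Otherwise there are $j\ne j'$, $\epsilon>0$ and a set $E$ of positive measure on which $w^*_j,w^*_{j'}\ge\epsilon$. Since $\lambda_0$ is atomless, $L^\infty(E)$ is infinite dimensional. It thus contains a nonzero $\phi$ with $|\phi|\le\epsilon$ and $\int_E\phi\,(f_j-f_{j'})\,d\lambda_0=0$. Adding $\pm\phi$ to $w^*_j$ and $\mp\phi$ to $w^*_{j'}$ contradicts extremality.

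Finally, take refining finite partitions that generate the Borel sets of $\cY$. Average $w^*(b)$ over the cell containing $y$, using the value zero on null cells. These averages are jointly Borel in $(b,y)$. For each $b$, they converge almost everywhere to $w^*(b)$ by martingale convergence. Let $\iota(b,y)=j$ if they converge to vertex $j$, and let $\iota(b,y)=0$ if they do not converge to a vertex.

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
\emph{The game.} Let $\beta=\kappa=1/10$. The public component records whose turn it is, or that the game has stopped. The hidden component is $x\in\{0,1,2\}$. Describe a belief $\pi$ about $x$ by the linear coordinates
\[ \xi=\pi(1)+\pi(2)-2\pi(0),\qquad\chi=\pi(1)-\pi(2), \]
so that $\pi=(\frac13-\frac\xi3,\ \frac13+\frac\xi6+\frac\chi2,\ \frac13+\frac\xi6-\frac\chi2)$. Write $\xi(x),\chi(x)$ for the coordinates of the point mass at $x$.

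The mover chooses $(d,a)\in\{-1,1\}^2$, and the other controller's action has no effect. The mover pays $(-d+\frac{\beta\kappa}6\ind{a=1})\chi(x)$, and the other controller pays $a\chi(x)$. If $a=1$, the game stops and all later costs are zero. If $a=-1$, the turn passes, and the new hidden state is drawn from the distribution with coordinates
\[ \big(\kappa\xi(x),\ \kappa(3\chi(x)-2d\xi(x))\big). \]
These coordinates are at most $1/5$ and $1/2$ in absolute value, so they define a probability vector. By linearity, the belief moves from $(\xi,\chi)$ to $(\kappa\xi,\kappa(3\chi-2d\xi))$, whatever the strategies are. Hence \eqref{eq:closed} and Assumptions~\ref{as:own} and~\ref{as:cont} hold.

The quantity $R=\max(|\xi|,|\chi|)$ shrinks by at least a factor of two at each step before stopping. Expected stage costs are at most $2R$ in absolute value. Thus every expected total cost from such a belief is at most $3R$ in absolute value.

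\emph{A family of beliefs.} For a sequence $\epsilon=(\epsilon_1,\epsilon_2,\dots)$ of signs, put $\theta(\epsilon)=2\sum_k\epsilon_k3^{-k}$ and $\epsilon'=(\epsilon_2,\epsilon_3,\dots)$. Then
\[ \tfrac13\le\epsilon_1\theta(\epsilon)\le1,\qquad3\theta(\epsilon)-2\epsilon_1=\theta(\epsilon'). \]
Let $\pi_t(\epsilon)$ be the belief with $\xi=\kappa^t$ and $\chi=\kappa^t\theta(\epsilon)$, with controller 1 to move if $t$ is odd and controller 2 otherwise.

Suppose that $\psi$ is a perfect equilibrium. Let $A_t(\epsilon)\in[-1,1]$ be the mean of the mover's choice $a$ under $\psi_t$ when $B_t=\Pi_t=\pi_t(\epsilon)$. This is a Borel function of $\epsilon$.

At $\pi_t(\epsilon)$, the mover must choose $d=\epsilon_1$. Indeed, for either $a$, the other sign raises its current cost by at least $\frac23\kappa^t$, and changes its discounted future cost by at most $3\beta\kappa^t<\frac23\kappa^t$. If it continues with $d=\epsilon_1$, the next belief is $\pi_{t+1}(\epsilon')$. Its cost of continuing minus its cost of stopping is therefore
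\begin{equation}\label{eq:gap}
\beta\kappa^{t+1}\Big(\theta(\epsilon')A_{t+1}(\epsilon')+\zeta_{t+1}(\epsilon')-\tfrac16\theta(\epsilon)\Big).
\end{equation}
Here $\zeta_{t+1}(\epsilon')$ accounts for its costs from time $t+2$ onward. This term does not depend on $\epsilon_1$, and $|\zeta_{t+1}|\le3\beta/2=3/20$.

\emph{The contradiction.} If $|A_{t+1}(\epsilon')|=1$, the first term in \eqref{eq:gap} determines the sign, because $\frac3{20}+\frac16<\frac13$. Hence
\begin{equation}\label{eq:parity}
A_t(\epsilon)=\epsilon_2A_{t+1}(\epsilon')\qquad\text{whenever }|A_{t+1}(\epsilon')|=1.
\end{equation}
For any $\epsilon'$, the expression \eqref{eq:gap} vanishes for at most one value of $\epsilon_1$. So $|A_t(\epsilon)|<1$ for at most one value of $\epsilon_1$.

Now let the signs be independent and fair, and let $p_t$ be the probability that $|A_t|<1$. The last two observations give $p_t\le p_{t+1}/2$ for all $t$, so every $p_t$ is zero. Iterating \eqref{eq:parity}, we get, almost surely,
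\[ A_1(\epsilon)=\epsilon_2\cdots\epsilon_{k+1}\,A_{k+1}(\epsilon_{k+1},\epsilon_{k+2},\dots). \]
For $k\ge2$, the sign $\epsilon_k$ occurs here only as a factor. Thus $\E[A_1\mid\epsilon_1,\dots,\epsilon_{k-1}]=0$ for every $k\ge2$. Martingale convergence gives $A_1=0$ almost surely, which contradicts $p_1=0$.

\begin{thebibliography}{99}
\bibitem{Shapley} L.~S. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, pp. 1095--1100, 1953.
\bibitem{MT} E.~Maskin and J.~Tirole, ``Markov perfect equilibrium: I. Observable actions,'' \emph{J. Econ. Theory}, vol.~100, pp. 191--219, 2001.
\bibitem{NGLB} A.~Nayyar, A.~Gupta, C.~Langbort, and T.~Ba\c{s}ar, ``Nash equilibria for stochastic games with asymmetric information-Part 1: Finite games,'' arXiv:1209.3549, 2012.
\bibitem{GNLB} A.~Gupta, A.~Nayyar, C.~Langbort, and T.~Ba\c{s}ar, ``Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information,'' \emph{SIAM J. Control Optim.}, vol.~52, pp. 3228--3260, 2014.
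\bibitem{LZ} X.~Liu and K.~Zhang, ``Partially observable multi-agent reinforcement learning with information sharing,'' arXiv:2308.08705, 2023.
\bibitem{SM} L.~Sang and C.~Maheshwari, ``Nash approximation gap in truncated infinite-horizon partially observable Markov games,'' arXiv:2604.05131, 2026.
\bibitem{OTT} Y.~Ouyang, H.~Tavafoghi, and D.~Teneketzis, ``Dynamic games with asymmetric information: Common information based perfect Bayesian equilibria and sequential decomposition,'' \emph{IEEE Trans. Autom. Control}, vol.~62, pp. 222--237, 2017.
\bibitem{VSA} D.~Vasal, A.~Sinha, and A.~Anastasopoulos, ``A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.
\bibitem{OTT2} Y.~Ouyang, H.~Tavafoghi, and D.~Teneketzis, ``An approach to stochastic dynamic games with asymmetric information and hidden actions,'' arXiv:2301.05288, 2023.
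\bibitem{SA} A.~Sinha and A.~Anastasopoulos, ``Structured perfect Bayesian equilibrium in infinite horizon dynamic games with asymmetric information,'' arXiv:1609.04221, 2016.
\bibitem{Tang} D.~Tang, H.~Tavafoghi, V.~Subramanian, A.~Nayyar, and D.~Teneketzis, ``Dynamic games among teams with delayed intra-team information sharing,'' \emph{Dyn. Games Appl.}, vol.~13, pp. 353--411, 2023.
\bibitem{TST} D.~Tang, V.~Subramanian, and D.~Teneketzis, ``Information compression in dynamic games,'' arXiv:2407.12318, 2024.
\bibitem{NR} A.~S. Nowak and T.~E.~S. Raghavan, ``Existence of stationary correlated equilibria with symmetric information for discounted stochastic games,'' \emph{Math. Oper. Res.}, vol.~17, pp. 519--526, 1992.
\bibitem{Duggan} J.~Duggan, ``Noisy stochastic games,'' \emph{Econometrica}, vol.~80, pp. 2017--2045, 2012.
\bibitem{HS} W.~He and Y.~Sun, ``Stationary Markov perfect equilibria in discounted stochastic games,'' \emph{J. Econ. Theory}, vol.~169, pp. 35--61, 2017.
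\bibitem{Federgruen} A.~Federgruen, ``On N-person stochastic games with denumerable state space,'' \emph{Adv. Appl. Probab.}, vol.~10, pp. 452--471, 1978.
\bibitem{RZ} J.~Renault and B.~Ziliotto, ``Hidden stochastic games and limit equilibrium payoffs,'' arXiv:1407.3028, 2014.
\bibitem{Levy} Y.~Levy, ``Discounted stochastic games with no stationary Nash equilibrium: Two examples,'' \emph{Econometrica}, vol.~81, pp. 1973--2007, 2013.
\bibitem{Tur} P.~Turakainen, ``Generalized automata and stochastic languages,'' \emph{Proc. Amer. Math. Soc.}, vol.~21, pp. 303--309, 1969.
\bibitem{KW} D.~M. Kreps and R.~Wilson, ``Sequential equilibria,'' \emph{Econometrica}, vol.~50, pp. 863--894, 1982.
\bibitem{Mertens} J.-F. Mertens, ``A measurable `measurable choice' theorem,'' in \emph{Stochastic Games and Applications}, A.~Neyman and S.~Sorin, Eds. Kluwer, 2003, pp. 107--130.
\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
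\bibitem{Glicksberg} I.~L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol.~3, pp. 170--174, 1952.
\bibitem{Lind} J.~Lindenstrauss, ``A short proof of Liapounoff's convexity theorem,'' \emph{J. Math. Mech.}, vol.~15, pp. 971--972, 1966.
\end{thebibliography}
\end{document}
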